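# Transient Dissipation Forced by Finite Memory in Exact Information Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information-Processing Second Law assigns a transient heat cost to each physical implementation of a computation. For any pattern with a finite-state generator, retrodictive generators reduce this cost to zero and finite machines come arbitrarily close. Does finite memory also suffice when the output must respond to an input? We show that it can fail almost as badly as possible. For each $K\ge2$ and $\delta>0$ we construct a $4K$-state transducer, driven by independent random inputs, whose every exact finite-memory implementation, classical or quantum, costs at least $(\log_2K-\delta)\,k_\text{B}T\ln2$. An exact classical implementation with two unbounded counters costs at most $\delta\,k_\text{B}T\ln2$. As $\delta\to0$, the gap comes within two bits of the largest possible for this number of states. The example belongs to a family labeled by an interval of decay exponents. In that family, finite classical memory escapes the cost exactly when the interval contains an integer, and finite quantum memory exactly when it contains a rational number.

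---

***Introduction.*** An information ratchet moves along a tape and rewrites its symbols while exchanging energy with heat and work reservoirs [1]. The Information-Processing Second Law (IPSL) bounds its long-run heat production by the change in the tape's entropy rate. Boyd, Mandal, Riechers, and Crutchfield found the next term in this bound, a transient dissipation that depends on how the ratchet's memory is organized [2]. They proposed to design efficient ratchets by minimizing it over all implementations of a given joint input-output distribution. For pattern generators they solved this problem: retrodictive memories, which are functions of the output future, have zero transient dissipation.

Later work showed that generators need no exotic hardware to approach this optimum. A retrodictor may have infinitely many states, but Garner's delay buffers approach its efficiency with finitely many [3]. Loomis and Crutchfield showed that quantum compression of a generator's memory is incompatible with perfect efficiency [4].

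Less is known when the output depends on the input. Garner left open whether a perfect choice of memory exists for every transduction [3]. Thompson et al. identified the best classical agent among those whose memory is a function of the past, and found unbounded quantum advantages over it [5]. That restriction, however, excludes retrodictive designs. Gerhold and Fiderer found a task with quantum inputs in which one qubit outperforms every finite classical memory [6].

This Letter considers classical tapes and places no restriction on how memory is organized. We exhibit computations with small classical implementations for which no exact finite-memory implementation, even a quantum one, approaches the optimal cost. Every such ratchet must hold $\log_2K$ bits that are almost never used; see Eq. (6). A ratchet with counters discards nearly all of them; see Eq. (5). The cost therefore depends on the kind of memory available, even after optimizing over its size and design.

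Our method builds on realization theory, in which finite classical models yield invariant polyhedral cones [7] and finite quantum models yield invariant semialgebraic cones [8]. Fanizza, Lumbreras, and Winter used power cones with irrational exponents to construct processes that have no finite quantum model [9], and we borrow that obstruction. Here finite models exist. The new step is to show that any forgetting, however slight, creates an invariant set to which the obstruction applies. The repeated race among exponentially rare events in our example goes back to Freivalds [10].

***Transient and Implementation Costs.*** We measure heat in units of $k_\text{B}T\ln2$ and take logarithms to base 2. The input is independent and identically distributed (IID). A ratchet has no access to future inputs, and its memory $X_0$ is in a stationary state of finite entropy. As in Ref. [2], it *implements* a computation when it reproduces the joint input-output distribution exactly.

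The implementation cost and the transient dissipation are then [2]:

$$
Q^\text{impl}=\mathrm I[X_0;\overleftarrow Y'],\qquad
Q^\text{tran}=\mathrm I[X_0;\overleftarrow Y']-\mathbf E', \tag{1}
$$

where $\overleftarrow Y'$ is the output past and $\mathbf E'=\mathrm I[\overleftarrow Y';\overrightarrow Y']$ is the output's excess entropy. Throughout, "cost" refers to these second-law bounds on heat; we do not construct protocols that saturate them. They also hold for countable and quantum memories (see the Supplementary Materials). Data processing gives:

$$
0\le\mathbf E'\le Q^\text{impl}\le \mathrm H[X_0]. \tag{2}
$$

For comparison, recall why generators have no finite-memory penalty. Take any finite-state generator and, following Garner [3], run it $L$ steps ahead of the tape while buffering its outputs. The resulting finite machine has implementation cost:

$$
\mathrm I[Y'_{0:L},X_L;\overleftarrow Y']
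\le\mathbf E'+\mathrm I[X_0;\overleftarrow Y']-\mathrm I[X_0;Y'_{-L:0}], \tag{3}
$$

by the chain rule and stationarity. The right side tends to $\mathbf E'$. A transducer cannot run ahead, since it has not yet seen its inputs.

***Transducing with Three Traps.*** Fix an integer $K\ge2$, a number $0<\gamma\le1/16$, and an interval $J=[\alpha,\beta]\subseteq[0,1]$, possibly a single point. The tape alphabet is $\{0,1,\dots,K\}$. Inputs are uniform on three of these symbols, which we call $a$, $b$, and $c$. As an output, $0$ is a *blank* and the other symbols are *tags*.

The computation is defined by a *reference ratchet* with $4K$ states. It holds a tag $s$ and a particle, which is either free or in a left, middle, or right trap.

- On $a$, it writes a blank. The three traps keep their particle with probabilities $1$, $2^{-\beta}$, and $1/2$, and otherwise free it. A free particle stays free.
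- On $b$, it does the same with probabilities $1/2$, $2^{\alpha-1}$, and $1$.
- On $c$, it writes a blank if the particle is free and writes $s$ if the particle is in the middle trap. Otherwise it replaces $s$ by a uniformly random tag and writes that. In all cases it then reloads the particle into the traps with probabilities $\gamma$, $\gamma^2$, and $\gamma$, leaving it free otherwise.

Suppose that $n$ symbols $a$ and $m$ symbols $b$ have arrived since the last $c$, and put:

$$
p=2^{-m},\qquad q=2^{-\beta n-(1-\alpha)m},\qquad r=2^{-n}. \tag{4}
$$

A $c$ arriving now repeats the old tag with probability $\gamma^2q$ and draws a fresh one with probability $\gamma(p+r)$. For every $\sigma\in J$ we have $q\le p^{1-\sigma}r^\sigma\le p+r$. So the stored tag is rarely reused, whatever the input.

Let $\delta=C_1\gamma\log(K/\gamma)$, where $C_1$ is a sufficiently large absolute constant. For fixed $K$, $\delta$ vanishes as $\gamma\to0$. Call an implementation *cheap* if $\mathrm H[X_0]\le\delta$, so that:

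$$
0\le Q^\text{tran}\le Q^\text{impl}\le\delta. \tag{5}
$$

Call it *retentive* if the most recently written tag can be read from its memory without error. A retentive implementation has:

$$
Q^\text{impl}\ge\log K,\qquad Q^\text{tran}\ge\log K-\delta. \tag{6}
$$

The Letter's main result is that each kind of memory either admits a cheap implementation or admits only retentive ones.

**Theorem.** *There is an absolute constant $C_0$ such that, for all $K$, $\gamma$, and $J$ as above, the exact implementations of the three-trap computation satisfy the following.*

1. *There is a cheap classical implementation with countably many states.*
2. *If $J$ contains an integer, there is a cheap classical implementation with at most $13(K+1)$ states. Otherwise every finite classical implementation is retentive.*
3. *If $J$ contains a fraction with denominator $d$, there is a cheap quantum implementation of dimension at most $(K+1)(13+6\lceil\log d\rceil)$. If $J$ contains no fraction with denominator at most $2^{C_0D^2}$, every quantum implementation of dimension $D$ is retentive.*

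*In particular, if $J$ is a single irrational number, every finite-memory implementation obeys Eq. (6).*

(The theorem and Eq. (6) are proved in the Supplementary Materials.)

The cheap ratchets work by forgetting in advance. They store each tag only with probability $\gamma$, and compensate by repeating a stored tag $1/\gamma$ times as often. To keep the output statistics unchanged, they must subtract the extra repeats from the fresh draws. This takes a device that fires with probability proportional to $p+r-q$. Counters can compute the difference directly. Quantum interference produces it when $J$ contains a fraction, because the inequality between arithmetic and geometric means is then a finite sum of squares. The lower bounds show that no other design avoids these arithmetic conditions.

***Consequences for Physical Memories.*** The separation is nearly the largest possible. By Eq. (2), a computation with IID input and a $4K$-state implementation has optimal costs between $0$ and $\log K+2$ for each kind of memory. Our gap tends to $\log K$ as $\gamma\to0$.

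All three regimes occur with rational transition probabilities. Take $\gamma$ rational and let the middle trap survive $b$ with probability $3/4$, so that $\alpha=\log(3/2)$. The table gives the infimum of $Q^\text{tran}$ in the limit $\gamma\to0$. The reference ratchet supplies the matching upper bounds, since its entropy is at most $\log K+O(\gamma\log(1/\gamma))$.

| Middle-trap survival under $a$ | $J$ | Finite classical | Finite quantum | Countable classical |
|---|---|---|---|---|
| $1/2$ | contains $1$ | $0$ | $0$ | $0$ |
| $3/5$ | contains $2/3$, no integer | $\log K$ | $0$ | $0$ |
| $2/3$ | $\{\log(3/2)\}$ | $\log K$ | $\log K$ | $0$ |

Thus eight states and a ternary tape already give a gap approaching one bit. The quantum advantage over finite classical memory holds throughout $0<\alpha<\beta<1$. On the diagonal $\alpha=\beta$, the limiting optimum for finite quantum memory is $0$ at rational points and $\log K$ at irrational ones.

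The theorem also measures the quantum memory needed. Fix $K$ and $\gamma$ with $\delta<\log K$, and let $d\ge2$ be the least denominator in $J$. The smallest cheap ratchet has between $\tfrac12\log\log d-O(1)$ and $\log\log d+O(1)$ qubits.

For a ratchet that acts on one tape cell at a time, the penalty recurs. Let $Q^\text{mod}$ be its modularity dissipation, the minimal heat per step in excess of the IPSL rate [11]. Let $\phi$ be the probability that an output is a tag. Then:

$$
\begin{aligned}
Q^\text{mod}/\phi&\ge(1-\gamma)\log K-\log(7/\gamma)&&\text{for retentive ratchets},\\
Q^\text{mod}/\phi&\le\gamma\log K+\log(7/\gamma)&&\text{for the cheap ratchets built here}.
\end{aligned}\tag{7}
$$

For large $K$ and $\gamma=1/\log K$, the dissipation per written tag is at least $\log K-O(\log\log K)$ in the first case and $O(\log\log K)$ in the second.

Infinite ratchets were already known to beat the IPSL rate by accumulating entropy without bound [12]. The counters here do not do this: they are stationary, and their entropy is at most $\delta$. Exactness, on the other hand, is essential. Capping the counters gives a finite, low-entropy ratchet that errs only after rare long runs without a $c$. We do not know whether a gap can occur for computations with a finite $\epsilon$-transducer [13], or when the unrestricted optimum is exactly zero.

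In summary, the approximation of optimal generators by finite machines does not extend to exact transduction. A computation with a small classical description can force every finite ratchet to pay for nearly all of that description's memory, while an unbounded ratchet pays almost nothing.

***Supplementary Materials:*** Definitions and proofs follow the references.

### References

[1] D. Mandal and C. Jarzynski, Proc. Natl. Acad. Sci. USA **109**, 11641 (2012).

[2] A. B. Boyd, D. Mandal, P. M. Riechers, and J. P. Crutchfield, *Transient dissipation and structural costs of physical information transduction*, arXiv:1612.08616.

[3] A. J. P. Garner, *The fundamental thermodynamic bounds on finite models*, arXiv:1912.03217.

[4] S. P. Loomis and J. P. Crutchfield, Phys. Rev. Research **2**, 023039 (2020).

[5] J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu, *Energetic advantages for quantum agents in online execution of complex strategies*, arXiv:2503.19896.

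[6] F. Gerhold and L. J. Fiderer, *The thermodynamic value of prediction with quantum memory*, arXiv:2612.29371.

[7] S. W. Dharmadhikari, Ann. Math. Statist. **34**, 1033 (1963).

[8] A. Monràs and A. Winter, J. Math. Phys. **57**, 015219 (2016).

[9] M. Fanizza, J. Lumbreras, and A. Winter, *Quantum theory in finite dimension cannot explain every general process with finite memory*, arXiv:2209.11225.

[10] R. Freivalds, *Probabilistic two-way machines*, Lecture Notes in Computer Science **118**, 33 (1981).

[11] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018).

[12] A. B. Boyd, D. Mandal, and J. P. Crutchfield, J. Stat. Phys. **167**, 1555 (2017).

[13] N. Barnett and J. P. Crutchfield, J. Stat. Phys. **161**, 404 (2015).

---

# Supplementary Materials

## Costs for General Memories

A ratchet's memory is a separable Hilbert space. Reading $y$ and writing $y'$ applies a completely positive map $M_{y'|y}$, where $\sum_{y'}M_{y'|y}$ preserves trace. We write $\|\cdot\|$ for the trace norm. For a classical ratchet, replace Hermitian operators by signed vectors on a countable set and use the $\ell_1$ norm. Splitting a Hermitian trace-class operator $\Delta$ into positive and negative parts shows that, for each input $y$:

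$$
\sum_{y'}\|M_{y'|y}\Delta\|\le\|\Delta\|. \tag{S1}
$$

Entropies involving quantum memory are von Neumann entropies, and $\mathrm I[X_0;\overleftarrow Y']$ is the increasing limit of $\mathrm I[X_0;Y'_{-L:0}]$.

Let $h_\mu$ and $h'_\mu$ be the input and output entropy rates. The unread input is independent of the memory and the written output. So Landauer's bound for $N$ steps, less the IPSL term $N(h_\mu-h'_\mu)$, is:

$$
\mathrm H[X_0]-\mathrm H[X_N,Y'_{0:N}]+Nh'_\mu
=\mathrm I[X_N;Y'_{0:N}]-\big(\mathrm H[Y'_{0:N}]-Nh'_\mu\big).
$$

This uses only $\mathrm H[X_N]=\mathrm H[X_0]<\infty$. Its limit is $Q^\text{tran}$ of Eq. (1), as in Ref. [2].

## Origin of the Finite-Memory Cost

Fix any implementation. The *response* of a Hermitian trace-class operator $\Delta$ is the function $(w,w')\mapsto\operatorname{tr}M_{w'|w}\Delta$ on input and output words of equal length. Here $M_{w'|w}$ is the composition of the one-step maps.

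For any $z=(p,q,r)\in\mathbb R^3$, put $u(z)=1-\gamma p-\gamma^2q-\gamma r$. Consider the signed vector of the reference ratchet that has tag $s$, trap weights $(\gamma p,\gamma^2q,\gamma r)$, and free weight $u(z)$. Let $F_s(z)$ be its response, which is affine in $z$. The inputs $a$ and $b$ act on $z$ by:

$$
A=\operatorname{diag}(1,2^{-\beta},2^{-1}),\qquad B=\operatorname{diag}(2^{-1},2^{\alpha-1},1).
$$

Write $\mathbf 1=(1,1,1)$.

Let $\omega$ be a finite input-output history of positive probability that contains a tag, the last one being $s$. Let $\rho_\omega$ be the implementation's conditional memory state. The joint distributions agree and every input word has positive probability. Hence $\rho_\omega$ has response $F_s(A^nB^m\mathbf 1)$, with $n$ and $m$ as in Eq. (4).

**A measure of forgetting.** Fix tags $s\ne s'$ and define:

$$
G(z)=\tfrac12\big(F_s(z)-F_{s'}(z)\big),\qquad
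\mathcal N(z)=\inf\{\|\Delta\|:\Delta\text{ has response }G(z)\}.
$$

The infimum is over Hermitian operators on the implementation's memory, with $\inf\emptyset=\infty$. Since $G$ is affine, $\mathcal N$ is convex. Put $\nu=\mathcal N(\mathbf 1)$. Taking half the difference of the states just after writing $s$ and $s'$ shows that $\nu\le1$.

Suppose $\Delta$ has response $G(z)$. Then $M_{0|a}\Delta$ and $M_{0|b}\Delta$ have responses $G(Az)$ and $G(Bz)$. Equation (S1) gives:

$$
\mathcal N(Az)\le\mathcal N(z),\qquad\mathcal N(Bz)\le\mathcal N(z). \tag{S2}
$$

On input $c$, the fresh draws cancel in $G$. So $M_{s|c}\Delta$ and $M_{s'|c}\Delta$ have traces $\gamma^2q/2$ and $-\gamma^2q/2$. The operator $M_{0|c}\Delta$ has response $u(z)G(\mathbf 1)$, and therefore norm at least $|u(z)|\nu$. Equation (S1) now gives, for every $z\in\mathbb R^3$:

$$
\mathcal N(z)\ge\gamma^2q+u(z)\,\nu. \tag{S3}
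$$

**Forgetting creates an invariant set.** Suppose $\nu<1$, and let $\mathcal C=\{z:\mathcal N(z)\le\nu\}$. This set is convex and contains $\mathbf 1$. By Eq. (S2), $A$ and $B$ map it into itself. By Eq. (S3), its points satisfy $\gamma^2q(1-\nu)\le\gamma\nu(p+r)$, that is:

$$
q\le\kappa\,(p+r),\qquad\kappa=\frac{\nu}{\gamma(1-\nu)}<\infty. \tag{S4}
$$

Consider the planar section $S=\{(t,q):(1,q,t)\in\mathcal C\}$ and its upper boundary $f(t)=\sup\{q:(t,q)\in S\}$ at the points $t=2^{-n}$. Since $A^n\mathbf 1=(1,t^\beta,t)$, we have $f(t)\ge t^\beta$. If $(1,q,t)\in\mathcal C$, then so is $B^n(1,q,t)=(t,t^{1-\alpha}q,t)$, and Eq. (S4) gives $q\le2\kappa t^\alpha$. Thus:

$$
t^\beta\le f(t)\le2\kappa\,t^\alpha\qquad(t=2^{-n},\ n\ge1). \tag{S5}
$$

**Finite memory makes the set semialgebraic.** Now let the memory have finite dimension $D$. The pairs $(z,\Delta)$ for which $\Delta$ has response $G(z)$ form an affine subspace of a finite-dimensional space. So finitely many linear equations describe them, and the infimum defining $\mathcal N$ is attained whenever it is finite.

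For classical memory the condition $\|\Delta\|\le\nu$ is polyhedral. Then $S$ is a projection of a polyhedron, and is defined by finitely many polynomials of degree at most $d_*=1$.

For quantum memory, $\|\Delta\|\le\nu$ holds exactly when $\Delta=U^2-V^2$ for Hermitian $U,V$ with $\operatorname{tr}(U^2+V^2)\le\nu$. So $S$ is defined by quadratic conditions with $2D^2$ existentially quantified real variables. We use the following form of quantifier elimination [S1, Theorem 14.16]. A formula with $k$ existentially quantified variables and real polynomials of degree at most 2 is equivalent to a finite Boolean combination of sign conditions on polynomials of degree $2^{O(k)}$ in its free variables. Hence $S$ is defined by finitely many polynomials of degree at most $d_*=2^{C_0D^2}$.

**The exponent is rational.** In either case, each $(t,f(t))$ with $t=2^{-n}$ is a boundary point of $S$. Some nonzero defining polynomial must vanish there, since otherwise all signs would be locally constant. So a single nonzero polynomial $\sum c_{ij}t^iq^j$ of degree at most $d_*$ vanishes at infinitely many of these points. By Eq. (S5), along a subsequence of them:

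$$
\frac{\log f(t)}{\log t}\to\sigma\in[\alpha,\beta].
$$

The polynomial's nonzero terms then have magnitudes $t^{i+j\sigma+o(1)}$. They can cancel only if the least exponent occurs twice. Hence $i+j\sigma=i'+j'\sigma$ for two distinct pairs, which forces $j\ne j'$. So $\sigma$ is a fraction in $J$ with denominator at most $d_*$.

Under the lower-bound hypotheses of parts 2 and 3 there is no such fraction. We conclude that $\nu=1$ for every pair of distinct tags.

**The ratchet is retentive.** Take histories $\omega$ and $\omega'$ with last tags $s\ne s'$. Continue both with the input $a^jb^jc$. The probabilities $u_j$ and $u'_j$ of an all-blank continuation tend to 1, since every entry of $AB$ is at most $1/2$. The resulting normalized states $\rho$ and $\rho'$ have responses $F_s(\mathbf 1)$ and $F_{s'}(\mathbf 1)$. Therefore $\|\rho-\rho'\|\ge2\nu=2$, and their supports are orthogonal. By Eq. (S1):

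$$
\|\rho_\omega-\rho_{\omega'}\|\ge\|u_j\rho-u'_j\rho'\|=u_j+u'_j\longrightarrow2.
$$

So $\rho_\omega$ and $\rho_{\omega'}$ also have orthogonal supports.

For each $s$, take the closed span of the supports of all $\rho_\omega$ with last tag $s$. These $K$ subspaces are mutually orthogonal. Measuring which one the memory occupies returns the last tag whenever the preceding $L$ outputs contain a tag. That event has probability tending to 1 as $L\to\infty$, so the ratchet is retentive.

The last tag is a function of the output past and is uniform by symmetry. For any retentive ratchet, data processing thus gives $Q^\text{impl}\ge\log K$. Part 1, proved next, and Eq. (2) give $\mathbf E'\le\delta$. Together these yield Eq. (6).

## Construction of Cheap Ratchets

The memory consists of a *register*, which is empty or holds a tag, and a *timer*. The timer is prepared afresh after every $c$. It evolves under $a$ and $b$, during which the ratchet writes blanks. At the next $c$ it signals:

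$$
\text{“repeat” with probability }\gamma q,\qquad
\text{“fresh” with probability }\gamma(p+r-q)+\gamma^2q, \tag{S6}
$$

and is otherwise silent. Here $p,q,r$ are given by Eq. (4).

On silence the ratchet writes a blank. On "fresh" it writes a uniformly random tag. On "repeat" it writes the stored tag, or a uniformly random tag if the register is empty. After writing any tag, it stores that tag with probability $\gamma$ and otherwise empties the register.

The storage decision affects no output before the next tag is written, so in computing probabilities we may postpone it until then. The previous tag is therefore copied with probability $\gamma\cdot\gamma q$. A uniform tag is drawn with probability:

$$
\gamma(p+r-q)+\gamma^2q+(1-\gamma)\gamma q=\gamma(p+r).
$$

These are the reference ratchet's probabilities. Both machines regenerate at every uniform draw, and such draws have finite mean spacing. So both have stationary states, and their stationary joint distributions agree.

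**Timers from detectors.** A *detector* is a system that is prepared at one $c$ and clicks at the next with a probability depending on $(n,m)$. At each preparation the timer activates detector $i$ with probability $\gamma\lambda_i$, and otherwise enters a single idle state. We call $\lambda_i$ the detector's weight. The weights below sum to less than 16, so $\gamma\le1/16$ suffices.

A two-state trap is a detector with click probability $x^ny^m$, for any $x,y\in[0,1]$. A trap with click probability $q$ and weight 1 supplies "repeat." Another, of weight $\gamma$, supplies the term $\gamma^2q$ in Eq. (S6). It remains to find detectors whose weighted click probabilities sum to $p+r-q$.

**Counters.** One detector of weight 2 records $(n,m)$ and clicks with probability $(p+r-q)/2\in[0,1]$. In the stationary state each counter equals $j$ with probability $2^{-j-1}$. This detector's entropy is therefore at most 4 bits. This is the ratchet of part 1.

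**Traps.** Put $g_\tau=p^{1-\tau}r^\tau$. For $\sigma\in J$:

$$
p+r-q=\sigma p+(1-\sigma)r+g_\sigma\Big(1-\frac q{g_\sigma}\Big)+\big[(1-\sigma)p+\sigma r-g_\sigma\big]. \tag{S7}
$$

The first two terms are traps of total weight 1. Both $g_\sigma$ and $q/g_\sigma=2^{-(\beta-\sigma)n-(\sigma-\alpha)m}$ are survival probabilities of traps. So the third term is a four-state detector of weight 1. It runs these two traps independently and clicks when only the first is occupied.

If $\sigma\in\{0,1\}$, the bracket vanishes. The timer then has four traps, one double trap, and an idle state, for 13 states in all. This is the ratchet of part 2, and of part 3 when the fraction is an integer.

**Interference.** Let $\sigma=k/d$ with $0<k<d$, and put $\ell=\lceil\log d\rceil$. We write the bracket as a sum of squares, following Cauchy's proof of the inequality of means; see Refs. [S2, S3] for such decompositions.

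List $d-k$ zeros, then $k$ ones, then $2^\ell-d$ copies of $\sigma$. The list has mean $\sigma$. Halve it repeatedly into blocks. If the two halves of a block $W$ have means $\tau$ and $\tau'$, then:

$$
\tfrac12(g_\tau+g_{\tau'})-g_{(\tau+\tau')/2}=\tfrac12\big(\sqrt{g_\tau}-\sqrt{g_{\tau'}}\big)^2.
$$

Multiply by the length $|W|$ and sum over all blocks of length at least 2. The left side telescopes to $(d-k)p+kr-d\,g_\sigma$. Hence:

$$
(1-\sigma)p+\sigma r-g_\sigma=\sum_W\frac{2|W|}{d}\cdot\frac14\big(\sqrt{g_\tau}-\sqrt{g_{\tau'}}\big)^2. \tag{S8}
$$

Only nonconstant blocks contribute. Since the list changes value at most twice, these are the whole list and at most two blocks of each smaller length. There are at most $2\ell$ of them, with total length less than $3\cdot2^\ell<6d$. Their weights $2|W|/d$ thus sum to less than 12.

Each term is a three-level quantum detector with basis $|1\rangle,|2\rangle,|\text{free}\rangle$, prepared in $(|1\rangle+|2\rangle)/\sqrt2$. The inputs $a$ and $b$ apply amplitude damping into $|\text{free}\rangle$, with respective no-decay Kraus operators:

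$$
\operatorname{diag}\big(2^{-\tau/2},2^{-\tau'/2},1\big),\qquad
\operatorname{diag}\big(2^{-(1-\tau)/2},2^{-(1-\tau')/2},1\big).
$$

The undecayed amplitude is $(\sqrt{g_\tau}\,|1\rangle+\sqrt{g_{\tau'}}\,|2\rangle)/\sqrt2$. Projecting onto $(|1\rangle-|2\rangle)/\sqrt2$ gives a click with probability $\frac14(\sqrt{g_\tau}-\sqrt{g_{\tau'}})^2$, as required. The timer has total weight less than $15+\gamma$ and dimension at most $13+6\ell$. This is the ratchet of part 3.

**Entropy.** Let $H_2$ denote binary entropy. The register has entropy $H_2(\gamma)+\gamma\log K$. In each construction the timer is active with probability below $16\gamma$, and each detector has entropy at most 4 bits. The weights in Eq. (S8) decay geometrically, so $\sum_i\lambda_i\log(1/\lambda_i)$ is bounded above by an absolute constant. The choice of detector therefore has entropy $O(\gamma\log(1/\gamma))$, uniformly in $J$ and $d$. Subadditivity gives $\mathrm H[X_0]\le C_1\gamma\log(K/\gamma)$, which completes the proof of the theorem.

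## Recurring Dissipation

A ratchet acting on one cell at a time produces at least $\mathrm H[X_0,Y_0]-\mathrm H[X_1,Y'_0]$ of heat per step [11]. For IID input, subtracting the IPSL rate leaves:

$$
Q^\text{mod}=h'_\mu-\mathrm H[Y'_0|X_1].
$$

In the reference ratchet, a fraction at least $1-\gamma$ of written tags are fresh draws, independent of the past. Hence:

$$
(1-\gamma)\phi\log K\le h'_\mu\le H_2(\phi)+\phi\log K.
$$

For a retentive ratchet, $Y'_0$ is either blank or the tag read from $X_1$. So $\mathrm H[Y'_0|X_1]\le H_2(\phi)$.

For the cheap ratchets above, a tag is written and not stored with probability $(1-\gamma)\phi$. Given that event, the tag is uniform and independent of $X_1$. Conditioning on whether it occurred gives $\mathrm H[Y'_0|X_1]\ge(1-\gamma)\phi\log K$.

Finally, $p$ and $r$ each have stationary mean $2/3$, so $\phi\ge4\gamma/9$. Thus $H_2(\phi)\le\phi\log(e/\phi)\le\phi\log(7/\gamma)$. Combining these bounds gives Eq. (7).
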